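# UNIFORMLY EFFICIENT ESTIMATION OF SHAPE AND QUANTILES BY A HEIGHT-ADJUSTED LIKELIHOOD FOR THE THREE-PARAMETER LOGNORMAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

The likelihood of the three-parameter lognormal distribution is unbounded, and for highly skewed data it often has no relative maximum. We divide it by the height of the density at its mode. The quotient attains a global maximum for every sample whose smallest and largest values are not tied, and the maximum can be sought on the profile of Komori and Hirose after subtracting a parabola. The resulting estimates of the shape and of each fixed quantile are asymptotically normal and efficient, uniformly over the whole unbounded parameter space. The chi-square limit of the adjusted likelihood ratio for the shape is also uniform, and the Hellinger error is uniformly of order $n^{-1/2}$ in probability. For shapes $\lambda$ bounded away from zero we find the limit behaviour of the threshold estimate, which changes type where $\sqrt{2\ln n}/|\lambda|$ crosses $2$ and $1$.

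## 1 INTRODUCTION

A random variable $X$ has a three-parameter lognormal distribution if $\ln(X-\alpha)$ is normal for some threshold $\alpha$. The parameterization of Munro and Wixley (1970) extends to negative skewness and to the normal distribution (Cheng and Iles, 1990). In it, $X=Q(Z;\theta)$, where $Z$ is standard normal and

$$Q(z;\theta)=\mu+\sigma\int_0^z e^{\lambda u}\,du,\qquad \theta=(\lambda,\mu,\sigma)\in\Theta=\mathbb R\times\mathbb R\times(0,\infty).$$

Let $z=z(x;\theta)$ be the inverse function, set to $-\infty$ on the left of the support and $+\infty$ on the right. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. On the support, the density of $X$ is

$$f(x;\theta)=\frac{\phi(z)}{\sigma+\lambda(x-\mu)}=\frac{e^{\lambda^2/2}}{\sigma}\,\phi(z+\lambda).\tag{1.1}$$

For $\lambda\ne0$ the threshold is $\alpha=\mu-\sigma/\lambda$. The likelihood is $L(\theta)=\prod_{i=1}^n f(x_i;\theta)$.

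Hill (1963) showed that $L$ is unbounded. The usual substitute for its maximum is a primary relative maximum (PRM), also called the local maximum likelihood estimate (Cohen, 1951; Harter and Moore, 1966). Komori and Hirose (2004) proved that the likelihood has a single stationary point when $\lambda$ is fixed. This gives a stable way to draw the profile in $\lambda$; see also Komori (2015). Their simulations show that a PRM is often absent when the skewness is high: at $\lambda=2$ one existed in 28% of samples of size 10 and in 80% of samples of size 20. They left open how such data should be treated.

Many remedies for the unboundedness are known. Giesbrecht and Kempthorne (1976) grouped the data, Cheng and Amin (1983) maximized a product of spacings, and Cheng and Iles (1987) corrected the factor of the extreme observation. Smith (1985) and Hall and Wang (2005) treated densities that behave like a power at the threshold. Nagatsuka and Balakrishnan (2012) used invariant statistics, and Wang and Flournoy (2015) restricted the parameter space.

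To our knowledge, the limit theorems for these methods keep the shape fixed as $n\to\infty$. They therefore do not cover shapes that are large for the sample size, which is where the difficulty lies. The general risk bounds for $\rho$-estimators over Vapnik–Chervonenkis classes (Baraud and Birgé, 2018) are uniform, but they contain a logarithmic factor and give no limit distribution.

Here we obtain an estimate whose optimality holds for all shapes at once. By (1.1), the height of the density is $H(\theta)=\max_x f(x;\theta)=e^{\lambda^2/2}/(\sqrt{2\pi}\sigma)$. We maximize the *height-adjusted log-likelihood*

$$\ell(\theta)=\ln L(\theta)-\ln H(\theta)\tag{1.2}$$

over all of $\Theta$. The adjustment depends neither on the data nor on a tuning constant. It is related to the omission of the extreme observation by Smith (1985) and, for normal mixtures, to the penalties of Chen, Tan and Zhang (2008) and the deletion of the largest likelihood terms by Seo and Kim (2012). Our main result is that the maximizer estimates the shape and each fixed quantile efficiently, uniformly over $\Theta$.

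Section 2 proves that the maximum exists and connects it with the Komori–Hirose profile. Section 3 gives the resulting algorithm. Section 4 proves the main result, and Section 5 treats the threshold. Sections 6 and 7 contain a discussion and a summary.

## 2 HEIGHT-ADJUSTED ESTIMATION

In this section the sample is fixed. We number it in increasing order and assume that $n\ge2$, $x_1<x_2$ and $x_{n-1}<x_n$.

Put $\tau=\sigma-\lambda\mu$ and $y_i=\ln(\lambda x_i+\tau)$. The object function of Komori and Hirose is

$$F(\lambda,\tau)=-\frac1{2\lambda^2}\sum_{i=1}^n(y_i-\bar y)^2-\sum_{i=1}^n y_i,$$

extended to $\lambda=0$ by continuity. Their theorem shows that, for $\lambda\ne0$, the function $F(\lambda,\cdot)$ has exactly one stationary point $\tau_0(\lambda)$. This point is its global maximizer and lies in an explicit bounded interval.

**Theorem 1** *Set $r=\sqrt{(n-1)/n}$ and $c_n=n/\{2(n-1)\}$.*

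1) *$\ell$ attains its maximum on $\Theta$.*

2) *The maximum of $\ell$ for given $\lambda$ and $\tau$ is*
$$r^2\{F(r\lambda,r\tau)-c_n(r\lambda)^2\}+(n-1)\ln(r/\sqrt{2\pi}).$$

3) *If $c<c_n$, then $F(\lambda,\tau)-c\lambda^2$ is unbounded above.*

4) *Let $c>c_n$, fix $Z_1<\dots<Z_n$, and take $x_i=e^{\lambda_0Z_i}$. As $\lambda_0\to\infty$, the $\lambda$ coordinate of every maximizer of $F(\lambda,\tau)-c\lambda^2$ is $O(\sqrt{\lambda_0})$.*

*Proof.* For each index $k$,

$$\ell(\theta)\le\sum_{i\ne k}\ln f(x_i;\theta),\tag{2.1}$$

with equality when $x_k$ is the mode. If $\lambda>0$ and $L(\theta)>0$, then $\alpha<x_1$, so $f(x_i;\theta)\le1/\{\lambda(x_i-x_1)\}$ for $i>1$. The case $\lambda<0$ is symmetric. Hence

$$\ell(\theta)\le-(n-1)\ln(|\lambda|M),\tag{2.2}$$

where $M>0$ is the smaller of the geometric means of $(x_i-x_1)_{i>1}$ and $(x_n-x_i)_{i<n}$.

If $|\lambda|\le\Lambda$, then $|x-\mu|/\sigma\le(e^{\Lambda|z|}-1)/\Lambda$. With $\omega(t)=\{\Lambda^{-1}\ln(1+\Lambda t)-\Lambda\}_+$, this gives $|z+\lambda|\ge\omega(|x-\mu|/\sigma)$. There is a $\gamma>0$ such that, for every $\mu$, at least $\gamma n$ observations satisfy $|x_i-\mu|\ge\gamma(1+|\mu|)$. By (1.1),

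$$\frac{\ell(\theta)}n\le\frac{\Lambda^2}2-\frac{n-1}{n}\ln\sigma-\frac\gamma2\,\omega\!\left(\frac{\gamma(1+|\mu|)}\sigma\right)^2.\tag{2.3}$$

For fixed $\Lambda$ and $\gamma$, the right side tends to $-\infty$ as $|\mu|+|\ln\sigma|\to\infty$, uniformly in $n\ge2$. Since $f$ is continuous (see the Appendix), (2.2) and (2.3) prove 1).

For $\lambda\ne0$ and $s=\ln\sigma$,

$$\ell=-\frac1{2\lambda^2}\sum(y_i-s)^2-\sum y_i+s-\frac{\lambda^2}2-(n-1)\ln\sqrt{2\pi}.$$

This is largest at $s=\bar y+\lambda^2/n$, and substitution gives 2). For $\lambda=0$, take $\sigma=\tau$ and $\mu=\bar x$.

By 2), maximizing $F-c\lambda^2$ is equivalent, up to the scale factor $r$, to maximizing $\ell-r^4(c-c_n)\lambda^2$. Let $\theta^\kappa$ be the parameter under which $\ln(X-x_1+e^{-\kappa^2})$ is $N(0,\kappa^2)$. Its shape is $\kappa$ and its mode is $x_1$. By (2.1), $\ell(\theta^\kappa)=-(n-1)\ln\kappa+O(1)$ as $\kappa\to\infty$, which proves 3).

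In 4), the choice $\kappa=\sqrt{\lambda_0}$ shows that the maximum is at least $-O(\lambda_0)$. On the other hand, (2.2) gives $\ell\le O(\lambda_0)$ wherever $|\lambda|\ge1$. So every maximizer has $\lambda^2=O(\lambda_0)$. $\square$

Statements 3) and 4) single out the coefficient $c_n$. A smaller one gives no estimate, and a larger one underestimates large shapes by an unbounded factor.

## 3 AN ALGORITHM FOR SEEKING THE GLOBAL MAXIMUM

Theorem 1 reduces the computation of a maximizer $\hat\theta=(\hat\lambda,\hat\mu,\hat\sigma)$ to a search on a known bounded interval.

1) Take any trial point $\theta'$ with $L(\theta')>0$ and set $\Lambda=M^{-1}\exp\{-\ell(\theta')/(n-1)\}$. By (2.2), $|\hat\lambda|\le\Lambda$.

2) For $|\lambda|\le r\Lambda$, obtain $\tau_0(\lambda)$ by the bisection procedure of Komori and Hirose.

3) Find the highest point $\lambda^*$ of $F(\lambda,\tau_0(\lambda))-c_n\lambda^2$, extended to $\lambda=0$ by continuity.

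4) If $\lambda^*\neq0$, set
$$\hat\lambda=\frac{\lambda^*}r,\quad \hat\tau=\frac{\tau_0(\lambda^*)}r,\quad \ln\hat\sigma=\frac1n\Big\{\sum_{i=1}^n\ln(\hat\lambda x_i+\hat\tau)+\hat\lambda^2\Big\},\quad \hat\mu=\frac{\hat\sigma-\hat\tau}{\hat\lambda}.$$
If $\lambda^*=0$, set $\hat\lambda=0$, $\hat\mu=\bar x$ and $\hat\sigma^2=\sum(x_i-\bar x)^2/(n-1)$.

The same curve gives the profile $\ell_p(\lambda)=\max_{\mu,\sigma}\ell(\lambda,\mu,\sigma)$. By their theorem and statement 2), this last maximum is attained at a unique point.

## 4 UNIFORM EFFICIENCY

From now on the observations are independent with density $f(\cdot;\theta)$, and $\hat\theta$ is any measurable maximizer of $\ell$. It exists almost surely. Define

$$D(\lambda)=(1+\lambda^2)e^{\lambda^2}-1-2\lambda^2,$$

$$V(\lambda)=\frac{\lambda^2}2+\frac{\lambda^4}{D(\lambda)},\qquad V_u(\lambda)=1+\frac{u^2}2+\frac{(e^{-\lambda u-\lambda^2/2}-1+\lambda u)^2}{D(\lambda)},$$

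with values at $\lambda=0$ given by continuity. These are the Cramér–Rao variances for the shape and, on the normal scale, for the quantile $Q(u;\theta)$; see the Appendix. The standardized errors of an estimate $T$ of these two quantities are

$$e(T;\theta)=\sqrt{\frac n{V(\lambda)}}\,(T-\lambda),\qquad e_u(T;\theta)=\sqrt{\frac n{V_u(\lambda)}}\,\{z(T;\theta)-u\}.$$

Let $h^2(\theta,\theta')=\frac12\int\{\sqrt{f(x;\theta)}-\sqrt{f(x;\theta')}\}^2dx$.

**Theorem 2** *Fix $u\in\mathbb R$.*

1) *As $n\to\infty$, the distribution functions of $e(\hat\lambda;\theta)$ and $e_u(Q(u;\hat\theta);\theta)$ converge to $\Phi$, uniformly in $\theta\in\Theta$.*

2) *The distribution function of $2\{\ell(\hat\theta)-\ell_p(\lambda)\}$ converges to that of $\chi^2_1$, uniformly in $\theta\in\Theta$.*

3) $\displaystyle\lim_{K\to\infty}\ \sup_{n\ge2}\ \sup_{\theta\in\Theta}P_\theta\{nh^2(\hat\theta,\theta)>K\}=0.$

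4) *For any estimators $T_n$, any $\theta_n\in\Theta$, any $K_n\to\infty$ and any $c>0$,*
$$\limsup_{n\to\infty}\ \inf_{\theta:\,nh^2(\theta,\theta_n)\le K_n}P_\theta\{|e(T_n;\theta)|\le c\}\le2\Phi(c)-1,$$
*and the same holds for $e_u$.*

Statement 4) says that 1) cannot be improved, even near a prescribed sequence of parameters.

It suffices to prove the statements along an arbitrary sequence of true parameters $\theta_n$. For 3), this uses $h\le1$. The set of maximizers is equivariant under affine maps of the data, including reflection. After passing to a subsequence we may therefore assume that $\lambda_n\ge0$, and that $\lambda_n$ either converges or tends to infinity.

We write the ordered sample as $X_i=Q(Z_i;\theta_n)$, where $Z_1<\dots<Z_n$ are standard normal order statistics. The letter $C$ denotes constants. Define $b=b_n\sim\sqrt{2\ln n}$ by $\Phi(-b)=1/n$. By classical extreme value theory, $b(Z_1+b)$ and $1/\{b(Z_2-Z_1)\}$ are $O_P(1)$. We also need

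$$\sum_{i>1}\ln_+\frac1{Z_i-Z_1}+\sum_{i<n}\ln_+\frac1{Z_n-Z_i}=O_P(n).\tag{4.1}$$

Indeed, the first sum is at most $-\sum_{i>1}\ln\{\Phi(Z_i)-\Phi(Z_1)\}$, whose mean is $(n-1)(1+1/n)$. The second is symmetric.

For 4) we use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that $\ln(dP_{n,t}/dP_{n,0})=t^\top\Delta_n-t^\top It/2+o_P(1)$ under $P_{n,0}$ for each $t\in\mathbb R^k$, where $\Delta_n\Rightarrow N(0,I)$ and $I$ is positive definite. Then, for any estimators $T_n$ and any vector $g\neq0$,

$$\inf_{\mathcal T\text{ finite}}\ \limsup_n\ \min_{t\in\mathcal T}P_{n,t}\{|T_n-g^\top t|\le c\,(g^\top I^{-1}g)^{1/2}\}\le2\Phi(c)-1.\tag{4.2}$$

### 4.1 Bounded Shapes

This case follows classical lines. Let $\theta_n=(\lambda_n,0,1)\to\theta_\infty$. Let $\tilde\theta$ be either $\hat\theta$ or the maximizer of $\ell$ with the shape fixed at $\lambda_n$. In both cases $\ell(\tilde\theta)\ge\ell(\theta_n)$.

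*Consistency.* In probability, $\ell(\theta_n)/n$ tends to the finite limit $\ell_\infty=E\ln f(Q(Z;\theta_\infty);\theta_\infty)$. We have $X_i-X_1\ge\min(1,Z_i-Z_1)e^{-\lambda_n(|Z_i|+1)}$, and similarly for $X_n-X_i$. So $-\ln M\le O_P(1)$ by (4.1), and (2.2) shows that the shape of $\tilde\theta$ is $O_P(1)$.

With probability tending to one, a fixed fraction of the $Z_i$ lies in each of $[-2,-1]$ and $[1,2]$, so (2.3) holds with a fixed $\gamma$. Thus $\tilde\theta$ lies in a compact set with probability arbitrarily near one.

We finish with Wald's argument. The density is continuous, is bounded for $\theta$ in compact sets, and determines $\theta$. By monotone convergence and the information inequality, each point other than $\theta_\infty$ has a neighbourhood $B$, and $\theta_\infty$ has a neighbourhood $B'$, such that

$$E\sup_{\theta\in B,\ \theta'\in B'}\ln f(Q(Z;\theta');\theta)<\ell_\infty.$$

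A finite cover and the law of large numbers give $\tilde\theta\to\theta_\infty$ in probability.

*Expansion.* Put $U_i(t)=\{f(X_i;\theta_n+t)/f(X_i;\theta_n)\}^{1/4}$. By the Appendix, for small $t$ its derivatives up to order three are bounded by

$$B_i=C(1+|X_i|)^{-1}f(X_i;\theta_n)^{-1/4}.$$

Before ordering, the $B_i$ are independent with bounded fourth moments. Let $S_i=4\nabla U_i(0)$ be the score. The Fisher information is continuous and positive definite; call its value at $\theta_\infty$ simply $I$. Differentiating $\int f=1$ twice shows that, for one observation, $S$ has mean zero and $\nabla^2U(0)$ has mean $-3I/16+o(1)$. Taylor's formula gives, uniformly on shrinking neighbourhoods of zero,

$$4\sum\{U_i(t)-1\}=t^\top\sum S_i-\tfrac38\,n\,t^\top It+o_P(n|t|^2).$$

Since $\ln U\le U-1$ and $\ln H$ is smooth, the inequality $\ell(\tilde\theta)\ge\ell(\theta_n)$ forces $\tilde\theta-\theta_n=O_P(n^{-1/2})$.

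For $|t|\le K/\sqrt n$ we have $\max|U_i-1|=o_P(1)$ and $\sum(U_i-1)^2=n\,t^\top It/16+o_P(1)$. Hence, uniformly in such $t$,

$$\ell(\theta_n+t)-\ell(\theta_n)=t^\top\sum S_i-\tfrac12\,n\,t^\top It+o_P(1),\tag{4.3}$$

and the same holds for $\ln L$. Lyapunov's theorem gives $n^{-1/2}\sum S_i\Rightarrow N(0,I)$.

It follows that $\sqrt n(\hat\theta-\theta_n)\Rightarrow N(0,I^{-1})$, and the delta method gives 1). Maximizing (4.3) with and without the constraint gives 2). The bounds in the Appendix give $h(\theta_n+t,\theta_n)\le C|t|$, and hence 3). Finally, (4.2) applied to the local parameters $\theta_n+t/\sqrt n$ gives 4).

### 4.2 Diverging Shapes

Now let $\lambda=\lambda_n\to\infty$. We standardize so that $X_i=e^{\lambda Z_i}$, and write $p$ for the density of $X=e^{\lambda Z}$. Put

$$v(x)=1+\frac{\ln x}{\lambda^2},\qquad g_\varepsilon(x)=\frac{\varepsilon}{x+\varepsilon},\qquad J(\varepsilon)=E\,g_\varepsilon(X)^2.$$

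Then $p'=-vp/x$. The function $J$ increases continuously from $0$ to $1$, and

$$P(X\le k\varepsilon)\le(1+k)^2J(\varepsilon).\tag{4.4}$$

The next lemma shows that $J$ controls both the cost of an error in the threshold and the ease of detecting it.

**Lemma** *For $\lambda\ge1$ and $\varepsilon>0$, the following hold with an absolute constant $C$.*

1) $E[\{1+v(X)^2\}g_\varepsilon(X)^2]\le CJ(\varepsilon)$.

2) $\int\{\sqrt{p(x+\varepsilon)}-\sqrt{p(x)}\}^2dx\le CJ(\varepsilon)$.

3) *The functions*
$$\xi_\varepsilon^-=v\,g_\varepsilon,\qquad \xi_\varepsilon^+(x)=-v(x)\Big(\frac\varepsilon x+\frac{\varepsilon^2}{x^2}\Big)1_{\{x>\varepsilon\}}+80\cdot1_{\{x\le\varepsilon\}}$$
*satisfy $E\xi^\pm_\varepsilon(X)\ge J(\varepsilon)/2$ and $E\xi^\pm_\varepsilon(X)^2\le CJ(\varepsilon)$.*

*Proof.* The derivative of $\ln g_\varepsilon(e^{\lambda z})^2$ in $z$ lies in $[-2\lambda,0]$. So the law with density proportional to $g_\varepsilon(e^{\lambda z})^2\phi(z)$ lies stochastically between $N(-2\lambda,1)$ and $N(0,1)$. Its second moment is at most $4\lambda^2+2$. Since $v(X)=1+Z/\lambda$, this proves 1).

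In 2), the range $x\le\varepsilon$ contributes at most $2P(X\le2\varepsilon)$. By the Cauchy–Schwarz inequality, the rest is at most

$$\varepsilon^2\int_\varepsilon^\infty\{(\sqrt p)'\}^2dx=\frac{\varepsilon^2}4E[v(X)^2X^{-2};X>\varepsilon].$$

Now use (4.4) and 1).

The second moments in 3) follow from 1), because $|\xi^\pm_\varepsilon|\le C(1+|v|)g_\varepsilon$. Put $J=J(\varepsilon)$ and $P_0=P(X\le\varepsilon)$. Integration by parts gives $E\xi_\varepsilon^-=\int p\,(xg_\varepsilon)'dx=J$ and

$$E\xi_\varepsilon^+=\varepsilon^2E[X^{-2};X>\varepsilon]-2\varepsilon p(\varepsilon)+80P_0\ge J-2\varepsilon p(\varepsilon)+79P_0.$$

The density $\psi$ of $\ln(X/\varepsilon)$ satisfies $\psi(y)\psi(-y)\ge\psi(0)^2/e$ for $0\le y\le1$. Therefore

$$\varepsilon p(\varepsilon)=\psi(0)\le\sqrt e\int_0^1\sqrt{\psi(y)\psi(-y)}\,dy\le\sqrt e\,(1+e)\sqrt{P_0J}.$$

Thus $2\varepsilon p(\varepsilon)\le J/2+76P_0$, which proves 3). $\square$

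We shall also use a *sign rule*, which follows from Chebyshev's sum inequality. An instance of that inequality underlies the theorem of Komori and Hirose. Let $s_1\le\dots\le s_n$ and $w_i>0$. Then $\sum s_iw_i\le0$ stays true when the $w_i$ are multiplied by a positive nonincreasing sequence, and $\sum s_iw_i\ge0$ stays true when they are multiplied by a positive nondecreasing one.

Again let $\tilde\theta$ be either $\hat\theta$ or the maximizer with the shape fixed at $\lambda$. Write $\kappa$ for its shape and $a$ for its threshold.

**Step 1: localization.** We show that $P(\kappa>0)\to1$ and $\lambda^{-1}\ln|a|\to-\infty$ in probability.

The mode of $p$ is $e^{-\lambda^2}$. If $X_1\ge e^{-\lambda^2}$, translate $p$ so that its mode is $X_1$. This does not decrease its value at any observation. Otherwise keep $p$, and note that $(Z_1+\lambda)^2\le Z_1^2$. In both cases,

$$\ell(\tilde\theta)\ge\sum_{i>1}\ln p(X_i)-Z_1^2/2=o_P(\lambda n).\tag{4.5}$$

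With probability tending to one, more than $n/50+1$ observations lie below $e^\lambda$ and more than $n/50+1$ lie above $e^{2\lambda}$. Consider any $\theta$ with $L(\theta)>0$, write $z(x)=z(x;\theta)$, and put $\Delta=z(e^{2\lambda})-z(e^\lambda)$. On one of the two groups $|z|\ge\Delta/2$. Since $f=\phi(z)z'$ and $(n-1)\ln\Delta-n\Delta^2/400\le Cn$, (2.1) gives, for each $k$,

$$\ell(\theta)\le\sum_{i\ne k}\ln\{z'(X_i)/\Delta\}+Cn.$$

If the shape of $\theta$ is not positive, then $\Delta\ge e^\lambda z'(0)$ and $z'(X_i)\le z'(0)/(1-X_i/X_n)$. Taking $k=n$ and using (4.1), we get $\ell(\theta)\le-(n-1)\lambda+O_P(n)$.

If the shape is positive and the threshold is $-e^{\lambda t}$, then $\Delta\ge e^\lambda z'(2e^\lambda)$. Hence

$$\frac{z'(X_i)}\Delta\le\frac{2+e^{\lambda(t-1)}}{X_i+e^{\lambda t}}\le3\exp[-\lambda\{\max(Z_i,t)-(t-1)_+\}].$$

Fix $T>0$. The average over $i>1$ of the expression in braces is at least $1$ for $t\ge1$. For $-T\le t\le1$ it is at least $E\max(Z,-T)+o_P(1)$, and $E\max(Z,-T)>0$. So, with probability tending to one, $\ell(\theta)\le-c_T\lambda n$ for all $t\ge-T$, where $c_T>0$.

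Both kinds of parameter are excluded by (4.5). Since also $a<X_1=e^{\lambda Z_1}$, the claim follows.

**Step 2: the likelihood equations.** Let $m$ be the fitted mean of $\ln(X-a)$. Put

$$y_i=\ln(X_i-a),\quad z_i=\frac{y_i-m}\kappa,\quad\zeta=z_1+\kappa,\quad \pi_i=\frac{e^{-y_i}}{\sum_k e^{-y_k}}.$$

Apart from a constant,

$$\ell=-\sum_{i>1}(z_i^2/2+y_i+\ln\kappa)-\zeta^2/2.$$

Stationarity in $a$ and in $m$ gives

$$\sum_{i=1}^n\pi_i(z_i+\kappa)=0,\qquad\sum_{i>1}z_i=-\zeta.\tag{4.6}$$

Furthermore,

$$\kappa\,\frac{\partial\ell}{\partial\kappa}=\sum_{i>1}z_i^2-(n-1)-\zeta(2\kappa-\zeta),\tag{4.7}$$

and this vanishes at $\hat\theta$. Because $\kappa(z_i-z_1)=\ln(\pi_1/\pi_i)$, the first equation in (4.6) yields

$$0\le-\kappa\zeta=\sum_i\pi_i\ln(\pi_1/\pi_i)\le-\sum_i\pi_i\ln\pi_i\le\ln n.\tag{4.8}$$

Let $\bar y$ and $s_y$ be the mean and standard deviation of $y_2,\dots,y_n$, with divisor $n-1$. By (4.6) and (4.8), $m=\bar y+O(n^{-1}\ln n)$. At $\hat\theta$, (4.7) and $\zeta\le0$ give $\kappa\ge s_y$. By Step 1, $|a|\le1$ with probability tending to one, so the two groups used there show that $s_y\to\infty$. We may thus assume $\kappa\ge1$. Then $|\zeta|\le\ln n$, and (4.6) and (4.7) give $\hat\lambda=s_y\{1+O(n^{-1}\ln^2n)\}$.

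Write

$$\frac{y_i}\lambda=Z_i+\delta_i,\qquad\delta_i=\frac1\lambda\ln\Big(1-\frac a{X_i}\Big),\qquad d(a)^2=\frac1{n-1}\sum_{i>1}\delta_i^2.$$

Adding the $\delta_i$ changes the mean and the standard deviation by at most $d(a)$. Since $Z_1^2=O_P(\ln n)$,

$$\frac m\lambda=\frac1n\sum Z_i+O(d(a))+o_P(n^{-1/2}),\qquad\frac{\hat\lambda}\lambda=1+\frac1{2n}\sum(Z_i^2-1)+O(d(a))+o_P(n^{-1/2}).\tag{4.9}$$

The second formula refers to the case $\tilde\theta=\hat\theta$.

**Step 3: the effect of the threshold on the other estimates.** Put $j=\sqrt{J(|a|)}$. We claim that

$$d(a)=o_P(1)\,j.\tag{4.10}$$

Let $\mathbb P_n$ denote the sample average, and let $R_n$ be the supremum of the ratio of the empirical distribution function to the true one. Daniels (1945) showed that $P(R_n>K)=1/K$ for $K\ge1$. For all nonnegative nonincreasing functions $g$ simultaneously, $\mathbb P_ng\le R_nEg(X)$. We also use the inequality $\Phi(t-s)\le e^{ts}\Phi(t)$ for $t\le0\le s$.

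Suppose that $a=-\varepsilon<0$, and put $t=\lambda^{-1}\ln\varepsilon$. Then $\delta_i$ is a decreasing function of $X_i$, and

$$0\le\delta_i\le2g_\varepsilon(X_i)/\lambda+(t-Z_i)_+.$$

For $t<0$ we have $E(t-Z)_+^2\le2\Phi(t)/t^2\le8J(\varepsilon)/t^2$. Hence $d(a)^2\le CR_n(\lambda^{-2}+t^{-2})j^2$, and $t\to-\infty$ by Step 1.

Suppose that $a=\varepsilon>0$. If $X_i\ge2\varepsilon$, then $|\delta_i|\le3g_\varepsilon(X_i)/\lambda$. For the other indices $i>1$, the inequality $\varepsilon<X_1$ gives

$$\lambda|\delta_i|\le-\ln\{1-e^{-\lambda(Z_2-Z_1)}\}\le O_P(1)+\ln_+(b/\lambda).$$

With probability tending to one, $\lambda^{-1}\ln(2e\varepsilon)\le-b/2$. The proportion of these indices is then at most

$$R_nP(X\le2\varepsilon)\le R_ne^{-b/(2\lambda)}P(X\le2e\varepsilon)\le CR_ne^{-b/(2\lambda)}j^2.$$

Since $e^{-x/2}\ln_+^2x$ is bounded, $d(a)^2=O_P(\lambda^{-2})j^2$. This proves (4.10).

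Put $\eta=(\kappa^2-m)/\lambda^2-1$. Since $j\le1$, (4.9) and (4.10) give, for both choices of $\tilde\theta$,

$$\eta=O_P(n^{-1/2})+o_P(1)\,j.\tag{4.11}$$

**Step 4: the effect of the other estimates on the threshold.** The first equation in (4.6) says that $G(a)=0$, where

$$G(x)=\sum_{i=1}^n\frac{v(X_i-x)+\eta}{X_i-x},\qquad x<X_1.\tag{4.12}$$

Write $v_i=v(X_i)$, and let $\varepsilon>0$.

If $a\le-\varepsilon$, then $\sum(v_i+\eta)/(X_i-a)\le0$, because $v$ is increasing. The ratio $(x-a)/(x+\varepsilon)$ is nonincreasing, so the sign rule gives $\sum(v_i+\eta)g_\varepsilon(X_i)\le0$.

If $a\ge\varepsilon$, then every $X_i$ exceeds $\varepsilon$, and $\sum(v_i+\eta)/(X_i-a)\ge0$. The ratio $(x-a)(x+\varepsilon)/x^2$ is increasing, so $\sum(v_i+\eta)(\varepsilon/X_i+\varepsilon^2/X_i^2)\ge0$.

Thus, whenever $\varepsilon\le|a|$, we have with the sign of $a$

$$\mathbb P_n\xi^\pm_\varepsilon\le4|\eta|\,\mathbb P_ng_\varepsilon\le4R_n|\eta|\sqrt{J(\varepsilon)}.\tag{4.13}$$

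Fix $K>0$. For each integer $k\ge0$ with $4^kK<n$, choose $\varepsilon_k$ with $J(\varepsilon_k)=4^kK/n$. By the Lemma and Chebyshev's inequality, the bounds $\mathbb P_n\xi^\pm_{\varepsilon_k}\ge J(\varepsilon_k)/4$ hold for all $k$, outside an event of probability at most $\sum_kC/(4^kK)$.

If $j^2\ge K/n$, apply (4.13) to the largest $\varepsilon_k\le|a|$, for which $J(\varepsilon_k)\ge j^2/4$. We conclude that

$$j\le\sqrt{K/n}+32R_n|\eta|$$

with probability at least $1-C/K-o(1)$. Together with (4.10) and (4.11), this gives

$$j=O_P(n^{-1/2}),\qquad\eta=O_P(n^{-1/2}),\qquad d(a)=o_P(n^{-1/2}).\tag{4.14}$$

**Step 5: statements 1), 3) and 4).** Take $\tilde\theta=\hat\theta$. As $V(\lambda)\sim\lambda^2/2$, (4.9) and (4.14) prove 1) for the shape. For the quantile,

$$z(Q(u;\hat\theta);\theta_n)=\frac{m+\kappa u}\lambda+\frac1\lambda\ln(1+ae^{-m-\kappa u}).$$

With probability tending to one, $m+\kappa u\ge\lambda(u-1)$. Also $j\ge\Phi(u-1)^{1/2}g_{|a|}(e^{\lambda(u-1)})$, so $|a|e^{-\lambda(u-1)}=O_P(n^{-1/2})$. The last term is therefore $o_P(n^{-1/2})$. Since $V_u(\lambda)\to1+u^2/2$, (4.9) completes the proof of 1).

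The Hellinger distance from the fitted density to $p(\cdot-a)$ equals that from $N(m,\kappa^2)$ to $N(0,\lambda^2)$, which is $O_P(n^{-1/2})$ by (4.9). The distance from $p(\cdot-a)$ to $p$ is at most $Cj$ by the Lemma. This proves 3).

For 4), fix the threshold at zero and let $\lambda_n^{-1}\ln X$ be $N(t_1/\sqrt n,(1+t_2/\sqrt n)^2)$. For fixed $t$, the quantity $nh^2$ stays bounded. In this normal model, (4.2) applies with variance $1/2$ for $t_2$ and $1+u^2/2$ for $t_1+ut_2$. These are the limits of $V(\lambda)/\lambda^2$ and $V_u(\lambda)$, so 4) follows.

**Step 6: statement 2).** For $\kappa>0$, let $a(\kappa)$ be the threshold of the unique maximizer of $\ell$ with shape $\kappa$. Uniqueness and (2.3) make that maximizer continuous in $\kappa$. By the envelope theorem, $\kappa\ell_p'(\kappa)$ equals (4.7) there.

Equations (4.6) imply

$$(1-1/n)\kappa^2=\frac1n\sum_{i=1}^ny_i-\sum_{i=1}^n\pi_iy_i,$$

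and the right side depends only on $a$. So $a(\kappa)$ is injective, and hence monotone. The function $d(a)$ increases with $|a|$ on each side of zero. By (4.14), applied to both choices of $\tilde\theta$, we get $d(a(\kappa))=o_P(n^{-1/2})$ uniformly for $\kappa$ between $\lambda$ and $\hat\lambda$.

On this interval, therefore, $s_y=\hat\lambda\{1+o_P(n^{-1/2})\}$. By (4.6)–(4.8),

$$\kappa\ell_p'(\kappa)=(n-1)(s_y^2/\kappa^2-1)+O(\ln^2n)=2n\ln(\hat\lambda/\kappa)+o_P(\sqrt n).$$

Integration with respect to $\ln\kappa$ gives

$$2\{\ell(\hat\theta)-\ell_p(\lambda)\}=2n\ln^2(\hat\lambda/\lambda)+o_P(1)\Rightarrow\chi^2_1.$$

This completes the proof of Theorem 2. $\square$

## 5 LIMIT BEHAVIOUR OF THE THRESHOLD ESTIMATE

In this section we study $\hat\alpha=\hat\mu-\hat\sigma/\hat\lambda$, which has no single limit law. By reflection it is enough to treat positive shapes.

For $1\le\beta<2$, let $W_1<W_2<\cdots$ be the points of a Poisson process with mean $y^\beta$ on $(0,y]$. Define

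$$\Psi_\beta(t)=\lim_{R\to\infty}\Big\{\beta R^{\beta-1}-(\beta-1)\sum_{W_i\le R}\frac1{W_i-t}\Big\},\qquad t<W_1.$$

At $t=0$ the limit exists almost surely, because the increments from $R=1$ form an $L^2$-bounded martingale. It then exists for all $t<W_1$, because $\sum W_i^{-2}<\infty$. Clearly $\Psi_1=1$. For $\beta>1$ we have $\sum W_i^{-1}=\infty$, so $\Psi_\beta$ decreases strictly and continuously from $+\infty$ to $-\infty$. Call its zero $T_\beta$.

**Theorem 3** *Let the true parameter vary with $n$ so that $\liminf\lambda>0$ and $\beta_n=b_n/\lambda\to\beta\in[0,\infty]$. Put $q=(\sigma/\lambda)e^{-\lambda b_n}$.*

1) *If $\beta\ge2$, then $\{ne^{\lambda^2}D(\lambda)\,\Phi(b_n-2\lambda)\}^{1/2}(\hat\alpha-\alpha)/\sigma\Rightarrow N(0,1)$.*

2) *If $1<\beta<2$, then $(\hat\alpha-\alpha)/q\Rightarrow T_\beta$.*

3) *If $\beta\le1$, then $(\hat\alpha-\alpha)/(X_1-\alpha)\to1$ in probability.*

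*Proof.* Along a subsequence on which $\lambda$ converges, 1) follows from Section 4.1 and the variance in the Appendix. So we work in the setting of Section 4.2, with $\hat\alpha=a$, $\alpha=0$ and $\sigma=\lambda$.

If $x<x'<X_1$ and $G(x)\le0$, then $G(x')<0$, by the sign rule and the strict monotonicity of $v$. Hence, for $x<X_1$,

$$a\le x\quad\text{if and only if}\quad G(x)\le0.\tag{5.1}$$

Since $n\phi(b)\sim b$, the density of $\ln(X/q)$, multiplied by $n$, is

$$\{1+o(1)\}\,\beta_n\exp\{\beta_ny-y^2/(2\lambda^2)\},\tag{5.2}$$

where the $o(1)$ does not depend on $y$.

*The case $\beta\ge2$.* Put

$$\varepsilon^{-2}=nE[X^{-2};X>q]=ne^{2\lambda^2}\Phi(b-2\lambda),\qquad w_i=\varepsilon/X_i.$$

By (5.2),

$$(q/\varepsilon)^2\sim\beta_n\int_0^\infty\exp\{(\beta_n-2)y-y^2/(2\lambda^2)\}\,dy.$$

For finite $\beta$ the integral diverges by Fatou's lemma. For $\beta=\infty$ it grows at least exponentially in $\beta_n$. In both cases $\beta_n\varepsilon/q\to0$, so $\varepsilon\{1+|v(x)|\}/x\to0$ uniformly for $x\ge q$.

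Only $O_P(1)$ observations lie below $q$, and $q/X_1=O_P(1)$. Hence $\max_iw_i(1+|v_i|)=o_P(1)$, and those observations may be dropped from the sums below. For fixed $t$, we have $t\varepsilon<X_1$ with probability tending to one, and

$$\varepsilon G(t\varepsilon)=\sum w_iv_i+t\sum w_i^2v_i+o_P(1)\sum w_i^2(1+|v_i|)+O_P(|\eta|)\sum w_i.$$

Under the law weighted by $X^{-2}1_{\{X>q\}}$, the variable $\lambda\{v(X)+1\}$ is standard normal conditioned to exceed $2\lambda-b$. Since $(2\lambda-b)_+=o(\lambda)$, $v(X)\to-1$ in mean square under that law.

It follows that $\sum_{X_i>q}w_iv_i$ has variance tending to $1$, and its mean is $n\varepsilon p(q)\sim\beta_n\varepsilon/q\to0$. Its terms are uniformly small, so it converges to $N(0,1)$. The sum $\sum_{X_i>q}w_i^2v_i$ has mean tending to $-1$ and variance tending to $0$. The third sum is $O_P(1)$. Finally,

$$E\sum w_i=\sqrt n\,\{e^{-\lambda^2}/\Phi(b-2\lambda)\}^{1/2}=o(\sqrt n),$$

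so the last term vanishes by (4.14). Therefore $\varepsilon G(t\varepsilon)\Rightarrow N(-t,1)$, and (5.1) gives $P(a\le t\varepsilon)\to\Phi(t)$. Since $D(\lambda)\sim\lambda^2e^{\lambda^2}$, this is 1).

*The case $1\le\beta<2$.* Put $Y_i=X_i/q$. By (5.2), these points converge in law to the $W_i$ on every interval $(0,R]$. Fix $t$ and $R>2|t|+1$, and work on the event $Y_1>t$. Since $v(qy)\to1-\beta$, the part of $qG(tq)$ with $Y_i\le R$ converges, jointly with $Y_1$, to

$$(1-\beta)\sum_{W_i\le R}(W_i-t)^{-1}.$$

The remaining part differs from $\sum_{Y_i>R}v_i/Y_i$ by at most

$$C|t|\sum_{Y_i>R}\frac{1+|v_i|}{Y_i^2}+2|\eta|\sqrt n\,\Big(\sum_{Y_i>R}Y_i^{-2}\Big)^{1/2}.$$

The sum $\sum_{Y_i>R}v_i/Y_i$ has mean $nq\,p(qR)\to\beta R^{\beta-1}$. By (5.2),

$$\limsup_nE\sum_{Y_i>R}(1+v_i^2)Y_i^{-2}=O(R^{\beta-2}).$$

So both the fluctuation of that sum and the displayed difference vanish in probability when $n\to\infty$ and then $R\to\infty$. Thus $qG(tq)\Rightarrow\Psi_\beta(t)$ on the event $Y_1>t$, jointly with $Y_1$.

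For $\beta>1$, (5.1) and $a<X_1$ give $P(a\le tq)\to P(T_\beta\le t)$ at every continuity point, which is 2). For $\beta=1$, they give $P(a/q\le t<Y_1)\to0$ for every $t$. A finite grid of values of $t$ then shows that $Y_1-a/q\to0$ in probability. Since $Y_1\Rightarrow W_1>0$, this proves 3) for $\beta=1$.

*The case $\beta<1$.* The inequality $\zeta\le0$ in (4.8) means that $\ln(X_1-a)\le-\lambda^2(1+\eta)$. But $\ln X_1=-\lambda^2\{\beta+o_P(1)\}$. Hence $(X_1-a)/X_1\to0$ in probability. $\square$

## 6 DISCUSSION

The adjustment contains the term $\lambda^2/2$, which can be far larger than $n$, yet it causes no first-order bias. Inequality (4.8) explains why. For a large positive shape the fit places the smallest observation almost at the mode, where its likelihood factor cancels the adjustment. The other $n-1$ observations then determine the shape as if the threshold were known. For bounded shapes the adjustment is negligible: since (4.3) also holds for $\ln L$, with probability tending to one there is a relative maximum of $L$ within $o_P(n^{-1/2})$ of $\hat\theta$.

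By statement 2) of Theorem 2, a horizontal cut through the adjusted profile gives a confidence set for $\lambda$ whose coverage tends to the nominal level uniformly over $\Theta$.

The rate in statement 3) cannot be improved near any $\theta$. Choose a translate $\theta'$ with $h(\theta,\theta')=1/(2\sqrt n)$. The laws of the two samples are within $1/\sqrt2$ in total variation. Under one of them, any estimator has Hellinger error at least $1/(4\sqrt n)$ with probability above $1/7$.

The three cases of Theorem 3 parallel those known for densities that behave like $(x-\alpha)^{\beta-1}$ at the threshold (Woodroofe, 1974; Smith, 1985). The lognormal model is regular for each fixed shape, but a sample of size $n$ sees the effective exponent $b_n/|\lambda|$. The critical values $2$ and $1$ are those of sums of random exponentials (Bovier, Kurkova and Löwe, 2002; Ben Arous, Bogachev and Molchanov, 2005), which enter here through the score (4.12). Even in the normal case, the usual asymptotic variance of the threshold must be divided by $\Phi(b_n-2|\lambda|)$.

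Some questions remain. We give no rate for the convergence in statements 1) and 2) of Theorem 2, so their accuracy in small samples needs separate study. We do not claim that the limit laws in Theorem 3 are optimal when $\lambda\to\infty$. Nor do we claim that the adjusted profile is unimodal, and the search in Section 3 should cover the whole interval.

## 7 SUMMARY

Dividing the three-parameter lognormal likelihood by the height of the density gives a criterion with a global maximum for every sample with untied extremes. On the Komori–Hirose profile this amounts to subtracting $n\lambda^2/\{2(n-1)\}$ and rescaling, and no other coefficient of $\lambda^2$ serves for all shapes. Uniformly over the parameter space, the maximizer is asymptotically efficient for the shape and for each fixed quantile, the adjusted likelihood ratio for the shape has a chi-square limit, and the Hellinger error is of order $n^{-1/2}$ in probability. For shapes bounded away from zero, the threshold estimate is asymptotically normal, governed by a Poisson process, or equivalent to the extreme observation, according to the limit of $\sqrt{2\ln n}/|\lambda|$.

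## APPENDIX

*Smoothness.* Let $\theta$ range over a compact subset of $\Theta$. Implicit differentiation gives

$$\partial_\theta z=-\partial_\theta Q(z;\theta)/(\sigma e^{\lambda z}).$$

The right side and each of its derivatives in $(z,\theta)$ are $O(e^{C|z|})$. So $f^{1/4}$ and each of its $\theta$-derivatives are $O(e^{C|z|-z^2/8})$. Because $1+|x|=O(e^{C|z|})$, they are also $O((1+|x|)^{-1})$.

At the boundary $\sigma+\lambda(x-\mu)=0$ we have $|z|\to\infty$, so all these functions tend to zero. Hence $f^{1/4}$, extended by zero, is jointly continuous and is smooth in $\theta$. The bounds justify differentiation under the integral sign and show that the Fisher information is continuous.

*Information.* For $\lambda>0$, use coordinates $(\alpha,m,\lambda)$ in which $\ln(X-\alpha)$ is $N(m,\lambda^2)$, and take $m=0$. The score in the direction $(\dot\alpha,\dot m,\dot\lambda)$ is

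$$\lambda^{-1}\{\dot\alpha\,e^{-\lambda Z}(Z+\lambda)+\dot m\,Z+\dot\lambda\,(Z^2-1)\}.$$

Gaussian integration gives

$$e^{-\lambda Z-\lambda^2/2}(Z+\lambda)=Z-\lambda(Z^2-1)+\rho(Z),$$

where $\rho$ is orthogonal to $1$, $Z$ and $Z^2-1$, and $E\rho(Z)^2=D(\lambda)$. Put

$$t_3=e^{\lambda^2/2}\dot\alpha/\lambda,\qquad t_1=\dot m/\lambda+t_3,\qquad t_2=\dot\lambda/\lambda-\lambda t_3.$$

The information form is then $t_1^2+2t_2^2+D(\lambda)t_3^2$. The changes in the shape, in the quantile on the normal scale, and in the threshold are respectively

$$\lambda t_2+\lambda^2t_3,\qquad t_1+ut_2+(e^{-\lambda u-\lambda^2/2}-1+\lambda u)\,t_3,\qquad\lambda e^{-\lambda^2/2}t_3.$$

Their Cramér–Rao variances are $V(\lambda)$, $V_u(\lambda)$ and, after restoring the scale, $\sigma^2/\{e^{\lambda^2}D(\lambda)\}$. Negative shapes follow by reflection. At $\theta=(0,0,1)$ the scores are $Z^3/2-Z$, $Z$ and $Z^2-1$. These are linearly independent, so the information is positive definite there too, and $V$ and $V_u$ extend by continuity.
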